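# Rerouting in Planar Graphs with Vertex Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a planar network with edge and vertex capacities, in which any number of sources and sinks have fixed demands, and $k$ further vertices, the *ports*, lie on one face. We ask between which pairs of ports additional flow can be sent while all demands remain satisfied. We show that the possible answers are exactly the reflexive and transitive relations that obey one rule about four ports. All of them already arise from vertex-disjoint paths in undirected graphs of maximum degree four. There are $2^{\Theta(k^{4/3})}$ such relations, compared with $2^{O(k\log k)}$ when only edges have capacities and $2^{\Theta(k^2)}$ without planarity. The upper bound comes from a tight count of the above–below relations between points and pseudolines. We also show that, with real capacities, the amounts that can be sent between sets of ports have $2^k-2$ degrees of freedom. With edge capacities alone they have at most $k(k-1)$.

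## 1. Introduction

Divide and conquer algorithms for planar flow rely on the fact that a planar piece looks simple from its boundary. If $k$ vertices lie on one face of a planar directed graph, the reachability among them can be stored in a graph of size $O(k\log k)$ [Su], [IKLS]. If the edges have capacities, the flows that can enter and leave through these vertices are described by $k(k-1)$ distances in the dual graph [Ha], [MN]. For undirected graphs this leads to equivalent networks of size $O(k^2)$ [GHP], [KR]. An exponential lower bound on the size of equivalent networks is known for planar graphs whose terminals are spread over many faces [KPZ].

Khuller and Naor [KN] began the study of planar flow in which vertices have capacities too. For one source and one sink they reduced the minimum cut problem to a planar problem with edge capacities, and Kaplan and Nussbaum [KaN] later computed the flow in $O(n\log n)$ time. Wang [Wa] and Enoch et al. [EFMM] gave near-linear algorithms for integer capacities and few terminals. For many sources and sinks, Khuller and Naor conjectured that there is no similar reduction. For fixed demands they proposed a separator method: cut the network along a cycle of uncapacitated vertices, solve both sides, and repair the result by rerouting flow between vertices of the cycle.

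In this paper we ask which reroutings one side of such a cycle can offer. Take a planar network with vertex capacities, arbitrarily many fixed sources and sinks, and $k$ uncapacitated *ports* on one face. Write $a\to b$ if additional flow can be sent from port $a$ to port $b$ with all demands still met. Which relations arise in this way? We know of no earlier work on this question, nor of a bound on their number better than the trivial $2^{O(k^2)}$.

We give a complete answer (Theorem 3.5). Draw the ports on a circle. The relations are exactly the reflexive and transitive ones that obey the following rule.

> **Crossing rule.** If $a,b,x,y$ are distinct, the chords $ax$ and $by$ cross, $a\to x$ and $b\to y$, then $a\to y$ **or** $b\to x$.

With edge capacities alone, both conclusions hold. Replacing "and" by "or" raises the number of relations from $2^{O(k\log k)}$ to $2^{\Theta(k^{4/3})}$ (Theorem 4.5). The exponent is the one that governs incidences between points and lines. Every such relation is also realized by a nonplanar network with $O(k^{4/3})$ edges and no vertex capacities. Some of them need $\Omega(k^{4/3}/\log k)$ edges in any network, so the $O(k\log k)$ bound of [Su] does not extend to vertex capacities.

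We then consider how much can be rerouted from a set of ports to the remaining ports. With real capacities and interior demands, these amounts have the full $2^k-2$ degrees of freedom, although all ports are on one face (Theorem 5.2). Finally, we show that the repair step of [KN], a rerouting between just two ports, is as general as planar maximum flow with vertex capacities and any number of sources and sinks (Theorem 5.3).

We use several ideas from combinatorial geometry. The representation of matrices with forbidden alternations by curves is due to Keszegh and Pálvölgyi [KP] and to Ackerman, Keszegh and Pálvölgyi [AKP]. Our lower bound adapts the perturbed incidences of Fox, Pach and Suk [FPS]. For the upper bound, range searching with pseudolines [AS] suggests the exponent $4/3$, but writing down the resulting decompositions costs additional factors. We avoid these by combining Chazelle's hierarchical cuttings [Ch] with the idea of Chan and Zheng [CZ] of passing dual point locations down the hierarchy. The geometric facts that we need are proved below.

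## 2. Terminology and preliminaries

A *network* is a directed or undirected graph with a finite capacity $c(e)\ge 0$ on each edge. Each vertex has a capacity $c(v)>0$, possibly infinite, and a demand $d(v)$. Vertices with $d(v)<0$ are *sources*, and those with $d(v)>0$ are *sinks*. A flow is *legal* if:

(i) it respects the edge capacities;

(ii) at each vertex $v$, inflow minus outflow equals $d(v)$;

(iii) at each vertex $v$, neither inflow nor outflow exceeds $c(v)$.

Lower bounds on edges, as in [KN], can be turned into demands by subdividing the edges, so they need no separate treatment. We always assume that a legal flow exists.

The *ports* $1,\dots,k$ are distinct vertices with infinite capacity and zero demand. A network with ports is *planar* if it is drawn in a disc without crossings, with the ports on the boundary in this cyclic order.

We write $a\to b$ if, for some $\varepsilon>0$, a legal flow exists after setting $d(a)=-\varepsilon$ and $d(b)=\varepsilon$. By convention $a\to a$. This is the *rerouting relation* of the network. For integer data we may take $\varepsilon=1$.

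In the *split graph*, each vertex $v$ of finite capacity becomes an arc $(v^-,v^+)$ of capacity $c(v)$. Edges enter at $v^-$ and leave from $v^+$, and an undirected edge counts as two opposite arcs. A supply is injected at $v^-$ and a demand is removed at $v^+$. Other vertices are not split. The *residual graph* of a legal flow always means its residual graph in the split graph. Decomposing the difference of two flows into paths and cycles gives the following standard fact.

**Proposition 2.1:** *Fix any legal flow. Then $a\to b$ if and only if the residual graph has a path from $a$ to $b$. In particular, the rerouting relation is a preorder, that is, reflexive and transitive.*

## 3. Which reroutings are possible

The necessity of the crossing rule is easy.

**Lemma 3.1:** *The rerouting relation of a planar network obeys the crossing rule. If no vertex has finite capacity, then both conclusions of the rule hold.*

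**Proof:** Take residual paths from $a$ to $x$ and from $b$ to $y$. Their images in the disc share a vertex $v$. If the paths share a node of the split graph, we can switch from either path to the other. Otherwise one path contains $v^-$ and the other contains $v^+$. Since $c(v)>0$, at least one of the arcs $(v^-,v^+)$ and $(v^+,v^-)$ is residual, so we can switch in at least one direction. □

Thus a saturated vertex can act as a crossing at which only one of the two turns is allowed. In the rest of this section we fix a preorder $\to$ that obeys the crossing rule, and build a network from such crossings.

### 3.1. Ordering the ports

Give each port $a$ a cyclic word of $2k$ bits, with two consecutive positions for each port $x$. The first of these is 1 if and only if $a=x$. The second is 1 if and only if $a\to x$. The words are distinct.

For each $x$ we define a total order $<_x$ on the ports. Read the words of $a$ and $b$ cyclically, starting at the first position of $x$. Put $a<_x b$ if $a$ has the 1 at the first position where they differ.

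**Lemma 3.2:**

(a) *The port $x$ is first in $<_x$, and the ports $a$ with $a\to x$ precede all the others.*

(b) *If $a<_1 b$, then $\{x: b<_x a\}$ is a set of consecutive integers that contains $b$.*

**Proof:** Part (a) follows by reading the first two positions.

For (b), call a position an $a$-position if $a$ has a 1 there and $b$ has a 0. Define $b$-positions symmetrically. They belong, respectively, to ports in
$$A=\{a\}\cup\{x: a\to x,\ b\not\to x\}\quad\text{and}\quad B=\{b\}\cup\{x: b\to x,\ a\not\to x\}.$$
These sets are disjoint, by reflexivity.

Suppose that four positions alternate cyclically between the two kinds. They belong to four distinct ports $x_1,y_1,x_2,y_2$ in this cyclic order, with $x_i\in A$ and $y_j\in B$. The polygonal lines $x_1ax_2$ and $y_1by_2$ must then meet. Hence a chord $ax_i$ with $x_i\ne a$ crosses a chord $by_j$ with $y_j\ne b$. We have $a\to x_i$, $b\to y_j$, $a\not\to y_j$ and $b\not\to x_i$, which violates the crossing rule.

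So the $a$-positions and the $b$-positions form two cyclic blocks, and $\{x:b<_x a\}$ is a cyclic interval. It contains $b$ by (a), and it omits 1 by assumption. □

### 3.2. A system of wires

For each port $a$, draw a polygonal curve $\gamma_a$ over the interval $[1,k]$. Its height at each integer $x$ is the rank of $a$ in $<_x$, and it is linear between consecutive integers. Perturb the heights slightly so that no three curves have a common point. Lemma 3.2(b) gives:

> (∗) If $a<_1b$, then $\gamma_b$ is strictly below $\gamma_a$ over a single interval of abscissae, and this interval contains $b$.

Place port $x$ at the point of $\gamma_x$ with abscissa $x$. No curve passes below this point, so the ports lie on the outer face in the correct order. Direct both halves of $\gamma_x$ away from port $x$.

Add a vertical segment $\sigma_x$, directed downward. It starts just above the highest curve $\gamma_a$ with $a\to x$, and it ends at port $x$. By Lemma 3.2(a), for $a\neq x$ it crosses $\gamma_a$ exactly when $a\to x$.

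We call all these curves *wires*. They have $O(k^2)$ crossings. At each crossing we declare one wire to be *giving* and the other *receiving*:

- where $\gamma_a$ crosses $\gamma_b$ and $a<_1b$, the wire $\gamma_a$ gives;
- where $\gamma_a$ crosses $\sigma_x$, the wire $\gamma_a$ gives.

A *route* follows the wires in their directions. At a crossing it may change from the giving wire to the receiving wire, but not conversely. At a port it may change wires freely.

**Lemma 3.3:** *There is a route from port $a$ to port $x$ if and only if $a\to x$.*

**Proof:** We may assume $a\ne x$. If $a\to x$, follow $\gamma_a$ to its crossing with $\sigma_x$ and go down.

For the converse, by transitivity it suffices to consider a route with no port in its interior. Such a route uses wires $\gamma_{b_0},\dots,\gamma_{b_j}$ with $a=b_0<_1\dots<_1b_j$, and then $\sigma_x$.

We claim that until it enters $\sigma_x$, the route is never strictly below $\gamma_a$. This is clear on $\gamma_a$. Suppose that it enters $\gamma_b$, where $a<_1b$, at a point that is not below $\gamma_a$. The abscissa of this point is outside the interval in (∗). That interval contains $b$, and the route moves away from abscissa $b$, so it stays outside the interval. The claim follows by induction.

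Hence the route enters $\sigma_x$ on or above $\gamma_a$. So $\sigma_x$ crosses $\gamma_a$, and $a\to x$. □

### 3.3. From wires to disjoint paths

Put a vertex at each port, each crossing and each free end of a wire. These vertices divide the wires into *pieces*. On a piece $e$ directed from $u$ to $w$, insert the following vertices in this order:

1. a source $s_u$, if $u$ is a crossing at which this wire receives;
2. a sink $t_e$;
3. a source $s_e$;
4. a sink $t_w$, if $w$ is a crossing at which this wire gives.

Now forget the directions. Give capacity 1 to all edges and to all vertices other than the ports. Every source supplies one unit and every sink demands one unit.

Each crossing $v$ has exactly one neighbor $s_v$ and one neighbor $t_v$. The paths $s_e t_e$, one for each piece, and $s_v\,v\,t_v$, one for each crossing, form a legal flow.

**Lemma 3.4:** *The residual graph of this flow has a path from port $a$ to port $x$ if and only if there is a route from $a$ to $x$.*

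**Proof:** For a source $s$, no residual arc leaves $s^-$. For a sink $t$, no residual arc enters $t^+$. We may therefore delete these nodes.

On a piece $e$ from $u$ to $w$, what remains is a single directed path. Its middle arc is $(t_e^-,s_e^+)$. It begins with $u^-,s_u^+,t_e^-$ if $s_u$ lies on $e$, and with $u^+,t_e^-$ otherwise. It ends with $s_e^+,t_w^-,w^+$ if $t_w$ lies on $e$, and with $s_e^+,w^-$ otherwise. Here both signs denote the vertex itself when it is a port.

Thus at a crossing $v$, the giving wire enters and leaves $v^+$, and the receiving wire enters and leaves $v^-$. Since $v$ is saturated, the only residual arc between these nodes is $(v^+,v^-)$. These are precisely the moves allowed to a route. □

Lemmas 3.1, 3.3 and 3.4 give the characterization.

**Theorem 3.5:** *A relation on $k$ ports is the rerouting relation of a planar network with vertex capacities if and only if it is a preorder that obeys the crossing rule. Every such relation is realized by an undirected planar network with $O(k^2)$ vertices, maximum degree four, unit capacities away from the ports, and demands in $\{-1,0,1\}$.*

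The flow above avoids the ports, and an augmenting path can be taken to be simple. So in this network, for $a\ne b$, we have $a\to b$ exactly when the sources together with $a$ can be joined to the sinks together with $b$ by vertex-disjoint paths.

## 4. Counting the rerouting relations

Call a 0–1 matrix *$I$-free* if it has no submatrix $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$, with rows and columns taken in their given order. Take two disjoint intervals of ports, one for the rows and one for the columns. If $a<b$ are rows and $x<y$ are columns, then the chords $ax$ and $by$ cross. The crossing rule therefore makes the corresponding submatrix of the relation $I$-free.

Without vertex capacities the matrix is much simpler, as is well known (see [IKLS]). Delete its zero rows and columns. Since both conclusions of the rule hold, the ones of each row form an interval, and both ends of this interval move monotonically with the row. An $m\times m$ matrix is thus described by $O(m)$ bits. Halving the set of ports recursively gives $2^{O(k\log k)}$ relations.

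Without planarity every preorder occurs, and there are $2^{\Theta(k^2)}$ of them.

### 4.1. The lower bound

**Lemma 4.1:** *At least $2^{q^4}$ preorders on $3q^3$ ports obey the crossing rule.*

**Proof:** Take the $q^3$ lines $y=\alpha x+\beta$ with integers $1\le\alpha\le q$ and $1\le\beta\le q^2$. Take the $2q^3$ integer points of $[1,q]\times[1,2q^2]$. Each line contains $q$ of the points, so there are $q^4$ incidences.

List the lines by nondecreasing slope, and after them the points by nondecreasing abscissa. These are the ports. Put $\ell\to p$ if $p$ is above $\ell$, and $\ell\not\to p$ if $p$ is below $\ell$. For each incidence choose arbitrarily. No other distinct ports are related, so the relation is transitive.

A violation of the rule consists of lines $\ell<\ell'$ and points $p=(x,y)<p'=(x',y')$ such that
$$\ell(x)\le y\le \ell'(x)\quad\text{and}\quad \ell'(x')\le y'\le\ell(x').$$
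The function $\ell'-\ell$ is nondecreasing and $x\le x'$, so all four inequalities are equalities. Then two distinct lines have two common points, which is impossible. □

### 4.2. Pseudolines and cuttings

A family of *pseudolines* in a rectangle is a family of polygonal graphs of functions that span the rectangle, any two of which cross at most once and have no other common point.

**Lemma 4.2:** *For an $I$-free matrix $M$ there are a pseudoline for each row and a point for each column, such that $M(a,x)=1$ if and only if the point of $x$ is above the pseudoline of $a$.*

**Proof:** For each column $x$, sort the rows lexicographically by their entries in columns $x,x+1,\dots$. Put 1 before 0, and break ties in favor of the smaller row index.

Consider rows $a<b$. Among the columns where they differ, those in which $b$ has the 1 come first, because $M$ is $I$-free. So $b$ precedes $a$ up to the last such column, and $a$ precedes $b$ afterwards.

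Draw the rows according to their ranks, as in Section 3.2, and extend the curves horizontally to the sides of a surrounding rectangle. Any two cross at most once. At abscissa $x$ the rows with a 1 are the lowest, and we place the point of $x$ just above them. □

We call this the *first picture* of $M$. The transpose of $M$ is also $I$-free. It gives a *second picture*, with a pseudoline for each column and a point for each row. In both pictures the points have distinct integer abscissae. After a small perturbation, the crossings have distinct nonintegral abscissae.

A *trapezoid* is the region between two pseudolines, or horizontal sides of the rectangle, over an interval of abscissae. Our trapezoids will have nonintegral sides, so the points of a picture lie in their interiors. A pseudoline *cuts* a trapezoid if it meets its interior, and then it does so in a single arc. Otherwise the whole interior lies on one side of it.

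The next lemma is the usual random sampling argument [CS], [Ch].

**Lemma 4.3:** *There is an absolute constant $K\ge1$ with the following property. Let $\rho\ge3$, $L=\ln\rho$ and $\tau\ge1$. Suppose that $n\le\rho^3\tau$ given pseudolines cut a trapezoid $\Delta$ and have $X$ crossings inside it. Then $\Delta$ can be divided into at most*
$$K\left(1+\frac{nL}{\tau}+\frac{XL^2}{\tau^2}\right)$$
*trapezoids, each cut by at most $\tau$ of the given pseudolines.*

**Proof:** Choose each of the $n$ arcs independently with probability $p=\min(1,K_0L/\tau)$, where $K_0$ is a constant. From each endpoint and each crossing of chosen arcs, draw vertical segments up and down to the next chosen arc or to the boundary of $\Delta$. The expected number of resulting trapezoids is $O(1+np+Xp^2)$.

If $p=1$, none of them is cut. Suppose $p<1$. Every trapezoid that can arise is determined, up to a constant number of choices, by at most four arcs. It arises only if these arcs are chosen and no arc that cuts it is chosen. The expected number of trapezoids cut by more than $\tau$ arcs is therefore at most
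$$O\big((1+np)^4\big)(1-p)^\tau\le O\big((1+K_0\rho^3L)^4\big)\,\rho^{-K_0}.$$
For large $K_0$ this is below $1/2$ for all $\rho\ge3$. By Markov's inequality, some choice has no such trapezoid and at most three times the expected number of trapezoids. □

Since $X\le n^2$, the number of trapezoids is bounded by a function of $\rho$ alone.

### 4.3. Encoding a matrix

Fix an integer $\rho\ge3$ with $K(1+L)\le\rho/2$. From now on the constants in $O(\cdot)$ may depend on $\rho$. Let $M$ be an $I$-free $m\times m$ matrix. By adding zero rows and columns we may assume that $m=\rho^{3h}$.

**An overview of the encoding:**

**Step 1.** Divide the first picture into nested *cells*, on levels $0,\dots,h$.

**Step 2.** For each cell, divide the second picture into *parts*, by refining the parts of its parent.

**Step 3.** Record a constant number of bits for each pseudoline and each cell or part that it cuts.

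In the first step, a cell of level $i$ will be a trapezoid that is cut by at most $m/\rho^i$ row pseudolines and contains at most $m/\rho^{2i}$ column points. We call these columns the columns of the cell. The only cell of level 0 is the rectangle.

To obtain the children of a cell of level $i$, apply Lemma 4.3 with $\tau=m/\rho^{i+1}$. Then cut the resulting trapezoids by vertical lines, so that each has at most $m/\rho^{2i+2}$ points. Each cell has $O(1)$ children. The vertical lines add at most $\rho^{2i+2}$ cells to the whole level, and there are at most $m^2$ crossings in all. So the number $N_i$ of cells of level $i$ satisfies
$$N_{i+1}\le K(1+\rho L)N_i+(KL^2+1)\rho^{2i+2}\le \frac{\rho^2}{2}N_i+O(\rho^{2i}).$$
Hence $N_i=O(\rho^{2i})$. Let $A_i$ count the pairs formed by a cell of level $i$ and a row pseudoline that cuts it. Then
$$A_i=O(m\rho^i).\tag{1}$$

In the second step, each cell $\Delta$ of level $i$ gets its own division of the second rectangle into trapezoids, the *parts* of $\Delta$. Each part is cut by at most $m/\rho^{3i}$ pseudolines of columns of $\Delta$. At level 0 there is one part. Let $B_i$ count the triples formed by a cell of level $i$, one of its parts, and one of its columns whose pseudoline cuts that part. Thus $B_0=m$.

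Let $\Delta'$ be a child of $\Delta$, let $\Gamma$ be a part of $\Delta$, and put $\tau=m/\rho^{3i+3}$. Suppose that the pseudolines of $n$ columns of $\Delta'$ cut $\Gamma$, with $X$ crossings inside it. Then $n\le\rho^3\tau$. If $n\le\tau$, we keep $\Gamma$ as a part of $\Delta'$. Otherwise we divide it by Lemma 4.3 into $O(1)$ parts of $\Delta'$. In both cases the contribution to $B_{i+1}$ is at most
$$K(1+L)\,n+KL^2X/\tau .$$

Now sum over all pairs $(\Delta',\Gamma)$. The children of a cell partition its columns, so the values $n$ add up to $B_i$. Two columns of $\Delta'$ cross at most once, and $\Delta'$ has at most $m/\rho^{2i+2}$ columns, so the values $X$ add up to at most $m^2/\rho^{2i+2}$. Therefore
$$B_{i+1}\le\frac{\rho}{2}B_i+KL^2m\rho^{i+1},\qquad\text{and so}\qquad B_i=O(m\rho^i).\tag{2}$$

The third step is carried out in the following proof.

**Lemma 4.4:** *There are $2^{O(m^{4/3})}$ $I$-free $m\times m$ matrices. The ones of any such matrix can be covered by all-one submatrices whose numbers of rows and columns add up to $O(m^{4/3})$.*

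**Proof:** For a cell $\Delta$ and a part $\Gamma$ of $\Delta$, define a submatrix, the *block* $(\Delta,\Gamma)$.

- Its rows are those whose pseudoline cuts $\Delta$ and whose point lies in $\Gamma$.
- Its columns are those whose point lies in $\Delta$ and whose pseudoline cuts $\Gamma$.

The block of level 0 is $M$. The blocks of level $i$ have $A_i$ rows and $B_i$ columns in total. The children of $(\Delta,\Gamma)$ are the blocks $(\Delta',\Gamma')$ in which $\Delta'$ is a child of $\Delta$ and $\Gamma'\subseteq\Gamma$ is a part of $\Delta'$. They are submatrices of $(\Delta,\Gamma)$, and there are $O(1)$ of them.

For each block of level less than $h$ we make the following records.

- For each row and each child $\Delta'$: whether the row's pseudoline cuts $\Delta'$, passes above it or passes below it, and which $\Gamma'$ contains the row's point.
- For each column: which $\Delta'$ contains its point and, for each $\Gamma'$ of this $\Delta'$, whether its pseudoline cuts $\Gamma'$, passes above it or passes below it.

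Each record has constant length, and the records determine the rows and columns of the child blocks.

Consider an entry $(a,x)$ of the block. Let $\Delta'$ contain the point of $x$, and let $\Gamma'$ be the part of $\Delta'$ that contains the point of $a$. If $a$ does not cut $\Delta'$, the entry can be read from the record of $a$. If $x$ does not cut $\Gamma'$, it can be read from the record of $x$. Otherwise the entry lies in the child block $(\Delta',\Gamma')$.

A block of level $h$ has at most one column, and we record its entries directly, in at most $A_h$ bits altogether. So $M$ can be recovered level by level from the records, with no knowledge of the pictures. By (1) and (2), their total length is
$$O\Big(\sum_{i\le h}(A_i+B_i)\Big)=O(m\rho^h)=O(m^{4/3}).$$
This proves the first assertion.

For the second, note that within a block the ones read from row records form one all-one submatrix for each $\Delta'$. The remaining ones read from column records form one for each pair $(\Delta',\Gamma')$. The ones in a block of level $h$ form a single submatrix. Each row or column of a block is used $O(1)$ times, so the same sum bounds the total size. □

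**Theorem 4.5:** *Planar networks with vertex capacities and $k$ ports on one face have $2^{\Theta(k^{4/3})}$ different rerouting relations. Each of these is the rerouting relation of a network, not necessarily planar, with $O(k^{4/3})$ edges and no vertex capacities. For some of them, every network with that relation has $\Omega(k^{4/3}/\log k)$ edges.*

**Proof:** The lower bound on the count follows from Lemma 4.1 and Theorem 3.5, after adding isolated ports if necessary.

For the upper bound, assume that $k$ is a power of two, and halve the set of ports recursively. At depth $j\ge1$ the relation contributes $2^j$ $I$-free matrices of order $k/2^j$. Every pair of distinct ports occurs in one of these matrices. Since $\sum_j2^j(k/2^j)^{4/3}=O(k^{4/3})$, Lemma 4.4 gives the count.

For each all-one submatrix in Lemma 4.4, create a vertex with unit edges from its rows and to its columns. With zero demands, this network has the required relation, by transitivity.

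Finally, the relation of a network with $\mu$ edges is determined by a residual graph of size $O(\mu+k)$. There are only $2^{O((\mu+k)\log(\mu+k))}$ such graphs. Comparing this with the count gives the last assertion. □

Lemma 4.1 produces $I$-free matrices, so the count in Lemma 4.4 is tight as well.

## 5. Rerouting larger amounts

For a set $S$ of ports, let $F(S)$ be the largest total amount that can be sent from $S$ to the other ports while all demands remain met. By the max-flow min-cut theorem, $F(S)$ is the least residual capacity of a cut whose source side contains exactly the ports in $S$. We have $F(S)=0$ if $S$ is empty or contains all ports, which leaves $2^k-2$ values.

Without vertex capacities, the flows at the ports of a planar network are differences of the potentials of the $k$ boundary faces. These potentials are constrained only by their pairwise dual distances [MN]. So $F$ is determined by $k(k-1)$ numbers.

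### 5.1. Crossing trees

Let $N$ be a network with ports and zero demands. A *tree drawing* of $N$ in a disc represents each uncapacitated vertex $u$ by a tree $T_u$, which may be a point, and each other vertex by a point. Edges join the drawings of their ends and cross nothing. Different trees may cross, two at a time, at interior points of their segments. The trees of the ports touch the boundary in their cyclic order.

At each crossing we declare one tree to be giving and the other receiving. Let $N^+$ be $N$ with an additional edge of infinite capacity from $u$ to $w$ whenever $T_u$ gives to $T_w$.

**Lemma 5.1:** *From a tree drawing one obtains, in linear time, a planar network together with a legal flow, whose value $F(S)$ equals that of $N^+$ whenever the latter is finite.*

**Proof:** Let $U$ exceed the total finite capacity of the split graph of $N$. Make the segments of the trees undirected edges of capacity $U$ between uncapacitated vertices.

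At each crossing put a vertex $v$ of capacity $2U$, with four new uncapacitated neighbors. The two on the receiving tree are sources of $U$ units each, with edges directed into $v$. The two on the giving tree are sinks of $U$ units each, with edges directed from $v$. Give these four edges capacity $2U$. Sending $U$ units on each of them, at every crossing, is a legal flow.

In the residual graph, $v^-$ is joined to its two neighbors on the receiving tree with capacity $U$ in both directions. The same holds for $v^+$ and the giving tree. The only arc between these two nodes is $(v^+,v^-)$, of capacity $2U$.

A cut of capacity less than $U$ therefore divides no tree and contains no arc $(v^+,v^-)$ of a crossing. Such cuts correspond exactly to the finite cuts of $N^+$, with the same capacities. □

### 5.2. The number of degrees of freedom

We combine Lemma 5.1 with two familiar devices: writing a concave function as a sum of minima of linear functions [KLT], and representing an integer by a chain of vertices [Is].

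**Theorem 5.2:** *Let $w_1,\dots,w_k$ be positive integers with sum $W$, and let $g$ be a concave function on $\{0,\dots,W\}$ with $g(0)=g(W)=0$. Some planar network with vertex capacities and interior demands has*
$$F(S)=g\Big(\sum_{i\in S}w_i\Big)\quad\text{for all }S.$$
*Consequently, with real capacities, the functions $F$ of planar networks contain a nonempty open subset of $\mathbb R^{2^k-2}$. For some of them, every network with the same $F$, planar or not, has $\Omega(2^k)$ edges.*

**Proof:** Put $\lambda_j=(2g(j)-g(j-1)-g(j+1))/W\ge0$. Comparing second differences and end values shows that
$$g(r)=\sum_{j=1}^{W-1}\lambda_j\min\big((W-j)r,\ j(W-r)\big).$$

Let $N$ consist of the ports and uncapacitated vertices $z_1,\dots,z_{W-1}$. For each port $i$ and each $j$, add an edge $(i,z_j)$ of capacity $\lambda_j(W-j)w_i$ and an edge $(z_j,i)$ of capacity $\lambda_jjw_i$.

Fix $S$, and let $r=\sum_{i\in S}w_i$. Placing $z_j$ on the sink side of the cut costs $\lambda_j(W-j)r$, and placing it on the source side costs $\lambda_jj(W-r)$. So the minimum cut has capacity $g(r)$. It is attained by placing $z_j$ on the source side exactly when $j<r$. Hence infinite edges $(z_j,z_{j'})$ with $j'<j$ do not change $F$.

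Put the ports on a horizontal line. Draw $z_j$ as a comb, consisting of a horizontal segment at height $j$ with one tooth descending to the vicinity of each port. Join each port to the tips of the nearby teeth. Only combs cross. Let the comb with the larger index give at each crossing, and apply Lemma 5.1. This proves the first assertion.

For $w_i=2^{i-1}$, the sums over the sets $S$ take each of the values $0,\dots,W$ once. The strictly concave functions $g$ form a nonempty open set of dimension $W-1=2^k-2$.

Choose $g$ in this set so that its $2^k-2$ interior values are linearly independent over the rationals. In any network, each $F(S)$ is an integer combination of the finite capacities and the demands. So a network with this $F$ has at least $2^k-2$ such numbers on its edges and nonisolated vertices, and hence $\Omega(2^k)$ edges. □

### 5.3. The repair step revisited

The circulation algorithm of [KN] repeatedly reroutes flow between two vertices on a common face. With edge capacities, this is a single shortest path computation [Ha]. For vertex capacities, [KN] suggests a variant of the uppermost path method, without giving the details. The next theorem shows what such a variant has to accomplish.

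**Theorem 5.3:** *Computing the value of a maximum flow in an embedded planar graph, with vertex capacities and any number of sources and sinks, reduces in linear time to computing $F(\{s\})$ in a planar network with vertex capacities, two ports $s,t$, and a given legal flow.*

**Proof:** Regard the given graph, of size $n$, as a network with zero demands. Add a port $s$ with edges of large capacity to the given sources, and a port $t$ with such edges from the given sinks.

Using a spanning tree of the dual graph, draw a tree of maximum degree three and size $O(n)$ that starts at the boundary, crosses each edge at most once, and has a leaf next to every terminal. Draw $s$ and $t$ as two slightly shifted copies of this tree. They cross each other $O(n)$ times. Subdivide each crossed edge by an uncapacitated vertex, drawn as a short segment containing both crossings. The new edges can now be drawn near the leaves without crossings, so this is a tree drawing.

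Let $s$ receive at all its crossings, and let $t$ give at all its crossings. Then $N^+$ differs from $N$ only by edges into $s$ and out of $t$. These do not affect the maximum flow from $s$ to $t$, and Lemma 5.1 completes the proof. □

## 6. Conclusions and open problems

We have determined which pairs of ports on a face can exchange flow in a planar network with vertex capacities, and how many such patterns there are. The results also show what the reduction to edge capacities in [KN] loses when there are many terminals. A piece cannot in general be replaced by a planar piece with edge capacities and the same behavior at its ports. Even a nonplanar replacement may need $\Omega(k^{4/3}/\log k)$ edges to preserve the rerouting relation, and $\Omega(2^k)$ edges to preserve the amounts.

Our characterization and our upper bound use the fact that all ports lie on one face. How many relations are there when the ports may be anywhere?

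The planar networks of Theorem 3.5 have $O(k^2)$ vertices, while the lower bound of Theorem 4.5 is $\Omega(k^{4/3}/\log k)$. Does every relation have a planar realization of subquadratic size?

The networks of Theorem 5.2 use exponentially many interior sources and sinks. If there are no interior demands and all ports are on one face, does $F$ have only polynomially many degrees of freedom?
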